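# Attack-resilient Estimation beyond Minimum Phase: An Exact Stability Threshold for Linear Systems with Markovian Constraint Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear time-invariant systems with nondegenerate Gaussian noise, polyhedral constraints and the usual rank condition on the attack channel. A finite Markov chain, hidden from the filter, selects the constraints that hold with equality. Let $\pi_r$ be the rate at which zero-dynamics modes of modulus $r$ survive these constraints. If $r^2\pi_r<1$ for every $r\ge1$, the constrained maximum-likelihood filter is practically exponentially stable in mean square, with constants independent of the attack amplitude. Otherwise, no error radius that is valid against all admissible attacks is bounded in mean square uniformly in time and amplitude. For detectable systems with a bounded attack set and $\pi_r<1$ for all $r\ge1$, we find the exact growth exponent. For box constraints on an attack with independent fair signs, we find the exact large-amplitude error law.

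## I. Introduction

An attacker who controls the actuators of a cyber-physical system can drive the state along the zero dynamics without changing the output [2]. If the plant is not minimum phase, the estimation error can then be as large as the attack. Real actuators have limits, however, and a strong attack reaches them. This paper determines when knowledge of the limits restores an estimation error that does not depend on the size of the attack.

*Literature review.* Unbiased minimum-variance filters for systems with unknown inputs appear in [3], [4]. Their stability is governed by strong detectability, which excludes invariant zeros on or outside the unit circle [5], [6]. A nonlinear counterpart is given in [7]. Inequality constraints are used in moving horizon estimation [8] and in unknown input estimation [9].

Wan, Kim, Hovakimyan and Voulgaris [1] project the state and attack estimates onto polyhedra and study practical exponential stability. Their work leaves two questions. First, their stability condition is detectability of a transformed system, and it does not say whether attack constraints can compensate for unstable zeros. Second, their covariance formula treats the constraints active at the estimate as true equalities. This needs justification, since the active set depends on the noise, and projection onto several inequalities can even increase the risk [10].

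The closest thresholds come from Kalman filtering with intermittent observations [11]–[13]. There, a squared eigenvalue modulus is balanced against the probability of not observing the mode. The observations are equalities, and the filter knows when they arrive. In our problem the information is one-sided, and the filter is not told when it is present.

*Contribution.* We consider time-invariant systems under Assumptions 1 and 2 below. The attack may be biased, correlated in time or periodic, provided that its saturation pattern is a function of a finite Markov chain.

- Theorem 2, the main result, gives a necessary and sufficient condition for amplitude-independent estimation with a valid error radius. It covers arbitrary polyhedra, repeated and complex zeros, and the critical case. Constrained maximum likelihood attains the threshold without knowing the attack statistics.
- Theorem 3 gives the optimal growth exponent beyond the threshold. It needs detectability, a bounded attack set and survival rates below one.
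- Theorem 1 treats box constraints and independent fair attack signs. At large amplitude, the filter has the error law of a Kalman filter that is told each saturated attack value with probability $1/2$. The active-set covariance is then exact.

Section II states the problem and Section III gives the filter. Section IV contains the results, whose proofs are in the Appendix. Section V works out an example, and Section VI concludes.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_\infty$ for the maximum norm, $A^\dagger$ for the pseudoinverse and $\tilde a=a-\hat a$ for an estimation error. The letter $K$ denotes a finite positive constant that may change from line to line. It never depends on the time $k$ or the amplitude $s$.

### B. Motivation

Suppose a scalar attack sits at its upper limit at some instant. Every feasible estimate of that attack value then errs downward. An error that grows along an unstable zero has a prescribed sign pattern, so it is ruled out as soon as one of its signs meets a saturation in the wrong direction. After $L$ steps, a mode of modulus $r$ has squared size $r^{2L}$. Stability depends on whether its probability of lasting that long decays faster.

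### C. Problem Statement

Consider
$$x_{t+1}=Ax_t+Bu_t+Gd_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
with state $x_t\in\mathbb R^n$, attack $d_t\in\mathbb R^p$ and output $y_t\in\mathbb R^l$.

**Assumption 1.** The variables $x_0\sim N(\hat x_0,P_0)$, $w_t\sim N(0,Q)$ and $v_t\sim N(0,R)$ are independent, with $P_0,Q,R>0$. Also $\operatorname{rk}(CG)=p$.

The constraints are
$$\mathcal Ad_t\le sb,\qquad \mathcal Bx_{t+1}\le c_{t+1},\qquad t\ge0,\tag{2}$$
where $s\ge1$ is a known amplitude. Put $\mathcal D=\{d:\mathcal Ad\le b\}$. Since $Q>0$, a fixed state bound cannot hold surely unless the inputs anticipate the noise. We therefore treat $c_t$ as a bound reported at time $t$. State constraints may also be absent. The data at time $k$ are $(y_t,c_t)_{1\le t\le k}$, and $u_k$ is a known function of these data.

A *scenario* is a sequence of attacks and state slacks $(d_t,\ c_{t+1}-\mathcal Bx_{t+1})$. It is *admissible* if (2) holds. A row of (2) is *tight* at step $t$ if it holds with equality.

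**Assumption 2.** The scenario is admissible and equals $(s\theta_t)$, where $(\theta_t)$ does not depend on $s$. There is a stationary irreducible finite Markov chain $(m_t)$ such that:

- given the chain, the $\theta_t$ are independent, and the law of $\theta_t$ depends only on $m_t$;
- the set of tight rows at step $t$ is a function $I(m_t)$.

The process $(m_t,\theta_t)$ is independent of $(x_0,w,v)$.

A filter tailored to one attack could simply subtract it. A meaningful converse must therefore require validity against other attacks as well. A filter is *certified* if it returns an estimate $\hat x_k$ and a radius $\rho_k$ such that
$$\mathbb P(\|\tilde x_k\|_\infty\le\rho_k)\ge0.95$$
for all $k\ge1$, all $s$ and every deterministic admissible scenario. The filter may be nonlinear and may depend on $s$ and on the law of $\theta$. A certified filter is *resilient* if, under Assumption 2,
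$$\mathcal V(s)=\sup_{k\ge1}\mathbb E\big[\|\tilde x_k\|^2+\rho_k^2\big]$$
is bounded in $s$.

*The problem is to decide when a resilient filter exists, and to construct one.*

## III. Algorithm Design

### A. Algorithm Statement

A *candidate* is a sequence $(x'_0,\dots,x'_k,d'_0,\dots,d'_{k-1})$ that satisfies (2). Its normalized noises are
$$\nu_0=P_0^{-1/2}(x_0'-\hat x_0),\qquad
\nu_{t+1}=\begin{bmatrix}Q^{-1/2}(x'_{t+1}-Ax'_t-Bu_t-Gd'_t)\\ R^{-1/2}(y_{t+1}-Cx'_{t+1})\end{bmatrix}.$$

**Algorithm 1.** At time $k$:

1. *Estimation.* Minimize $\sum_{t=0}^k\|\nu_t\|^2$ over all candidates. Return the last entries $\hat x_k$ and $\hat d_{k-1}$ of the minimizer.
2. *Certification.* Return the maximum $\rho_k$ of $\|x'_k-\hat x_k\|_\infty$ over the candidates with
$$\sum_{t=0}^k(1+k-t)^{-2}\|\nu_t\|^2\le40(n+l).\tag{3}$$
If there is no such candidate, return $\rho_k=0$.

Step 1 is the standard full-information estimator [8], with no penalty on the attack. Equivalently, it applies the inverse-covariance projection of [1] to the whole trajectory. Step 2 consists of $2n$ convex programs. Neither step uses the chain or its law.

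### B. Algorithm Derivation

The true trajectory is a candidate. Its normalized noises $g=(g_0,\dots,g_k)$ form a standard Gaussian vector. Write any candidate as $(x+h,d+\delta)$. Then $\nu_t=g_t+e_t$, with *residuals*
$$e_0=P_0^{-1/2}h_0,\qquad
e_{t+1}=\begin{bmatrix}Q^{-1/2}(h_{t+1}-Ah_t-G\delta_t)\\-R^{-1/2}Ch_{t+1}\end{bmatrix}.$$
Put $F=-(CG)^\dagger CA$ and $\bar A=A+GF$. Since $(CG)^\dagger CG$ is the identity,
$$\|\delta_t-Fh_t\|+\|h_{t+1}-\bar Ah_t\|\le K\|e_{t+1}\|.\tag{4}$$
Hence the linear map $D:(h,\delta)\mapsto e$ is injective, and Step 1 has a unique solution. Comparison with the true trajectory shows that this solution has $\|e\|\le2\|g\|$. Every candidate satisfies
$$\begin{bmatrix}\mathcal A\delta_t\\ \mathcal Bh_{t+1}\end{bmatrix}_j\le0\qquad\text{for all } j\in I(m_t).\tag{5}$$

Let $W'=\sum_t(1+k-t)^{-2}\|g_t\|^2$. Then $\mathbb EW'<2(n+l)$. By Markov's inequality, the true trajectory satisfies (3) with probability at least $0.95$. Algorithm 1 is therefore certified.

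## IV. Analysis

Assumptions 1 and 2 are in force throughout. Section IV-A computes the error law in a symmetric case. Section IV-B treats stability in general.

### A. Exact Performance Gain from the Constraints

**Assumption 3.** There are no state constraints and $\mathcal D=[-1,1]^p$. Given all the magnitudes $|\theta_{t,i}|$, the signs of the nonzero entries are independent and fair.

For a set $J$ of attack entries $(t,i)$, consider the linear minimum-variance filter that ignores (2) but is told $d_{t,i}$ for $(t,i)\in J$. Let $\tilde x_k^J$ be its error. The covariance $P_k(J)$ of this error is the $x_k$-block of
$$P^u-P^uS_J^\top(S_JP^uS_J^\top)^{-1}S_JP^u,\qquad P^u=(D^\top D)^{-1},$$
where $S_J$ selects the entries in $J$. This is the active-set formula of [1], applied to the trajectory. Let $\hat J$ be the set of entries at which the minimizer in Step 1 reaches a limit.

In this setting, Step 1 also has a *recursive version*. At each time, solve it with horizon one, using the previous estimate and its active-set covariance as the prior. This is a filter of the type in [1], with the state and the attack projected jointly. For this version, $\hat J$ collects the active sets of the successive steps.

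**Theorem 1.** *Let Assumption 3 hold, fix $k$, and let $J=\{(t,i):t<k,\ \theta_{t,i}=1\}$. As $s\to\infty$, the law of $(g,\hat J,\tilde x_k)$ converges in total variation to the law of $(g,J,\tilde x_k^J)$, and*
$$\mathbb E[\tilde x_k\tilde x_k^\top]\to\mathbb E[P_k(J)].$$
*This holds for Algorithm 1 and for its recursive version.*

The set $J$ contains each saturated entry independently with probability $1/2$. A saturated attack channel thus acts as a perfect attack sensor that loses half of its packets. In the limit, $\hat J$ is independent of the noise, and the error given $\hat J$ is exactly $N(0,P_k(\hat J))$.

### B. Stability Analysis

From here on, Assumption 3 is used only where stated. Define
$$V=\bigcap_{t\ge0}\ker C\bar A^t,\qquad Z=\bar A|_V,\qquad H=\begin{bmatrix}\mathcal AF\\ \mathcal B\bar A\end{bmatrix}.$$
The eigenvalues of $Z$ are the invariant zeros of $(A,G,C)$. For $\xi\in V$, the state $Z^t\xi$ and the attack $FZ^t\xi$ produce zero output. We say that $\xi$ *survives $L$ steps from time $\tau$* if
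$$(HZ^t\xi)_j\le0\qquad\text{for all } j\in I(m_{\tau+t}),\quad 0\le t<L.$$
Let $\sigma_L(\xi)$ be the probability of this event given $m_\tau$, maximized over the value of $m_\tau$. The Markov property gives
$$\sigma_{L+L'}(\xi)\le\sigma_L(\xi)\,\sigma_{L'}(Z^L\xi).\tag{6}$$

Below, $r$ ranges over the nonzero moduli of the invariant zeros. Let $V_r$ be the space of real vectors in the complex span of the eigenvectors of $Z$ whose eigenvalues have modulus $r$. On $V_r$ we have $K^{-1}r^t\|\xi\|\le\|Z^t\xi\|\le Kr^t\|\xi\|$. The *survival rate* is
$$\pi_r=\inf_{L\ge1}\Big(\max_{\xi\in V_r\setminus\{0\}}\sigma_L(\xi)\Big)^{1/L}.$$
The maximum exists because $\sigma_L$ takes finitely many values. By (6) and Fekete's lemma, the infimum is also the limit as $L\to\infty$. For $q>0$, consider the condition
$$r^q\pi_r<1\quad\text{for all } r\ge1.\tag{$\mathrm C_q$}$$

This condition tests one mode at a time, chosen before the attack is drawn. The estimation error can mix modes and adapt to the attack. The first lemma shows that the modal test still suffices.

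**Lemma 1.** *Let $\gamma_L$ be the maximum of $\|Z^L\xi\|$ over the $\xi\in V$ with $\|\xi\|\le1$ that survive $L$ steps from time $0$. Under $(\mathrm C_q)$, $\mathbb E[\gamma_L^q\mid m_0]\to0$ as $L\to\infty$.*

The second lemma passes from exact zero dynamics to noisy trajectories.

**Lemma 2.** *Assume $(\mathrm C_q)$ and fix any sufficiently large $L$. There is a function $\Gamma\ge1/L$ of $(m_t,\dots,m_{t+L-1})$, with $\mathbb E[\Gamma^q\mid m_t]\le4^{-q}$, such that every candidate satisfies*
$$\|h_{t+L}\|\le\Gamma\|h_t\|+K\Big(\sum_{i=t+1}^{t+L}\|e_i\|^2\Big)^{1/2}.$$

The bound $\|e\|\le2\|g\|$ grows like $\sqrt k$, so Lemma 2 alone does not give stability. The third lemma shows that the residuals cannot accumulate near the current time.

**Lemma 3.** *Assume $(\mathrm C_q)$. For every $k\ge1$ there are functions $Y\ge1$ and $\psi_0,\dots,\psi_k\in(0,1]$ of the chain such that*
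$$\mathbb EY^q\le K,\qquad \mathbb E\psi_t\le Ke^{-(k-t)/K},$$
*and such that, with $W=\sum_t\psi_t\|g_t\|^2$, Algorithm 1 satisfies*
$$\|\tilde x_k\|^2+\|\tilde d_{k-1}\|^2\le KY^2W,\qquad \rho_k^2\le KY^2(1+W+W').\tag{7}$$
*If $(A,C)$ is detectable and $\mathcal D$ is bounded, they can be chosen so that also*
$$\|\tilde x_k\|^2+\rho_k^2\le K\min(Y,s)^2(1+W+W').\tag{8}$$

The converse uses a standard two-point argument.

**Lemma 4.** *Fix an admissible scenario and a deterministic perturbation $(h,\delta)$ of the trajectory that preserves (2) and has $\|e\|\le1$. Under this scenario, every certified filter satisfies $\mathbb E\rho_k^2\ge\|h_k\|_\infty^2/8$.*

We can now state the main result.

**Theorem 2.** *Under Assumptions 1 and 2, a resilient filter exists if and only if*
$$r^2\pi_r<1\quad\text{for every modulus } r\ge1\text{ of an invariant zero}.\tag{9}$$

*(a) If (9) holds, Algorithm 1 is resilient, and for all $k,s\ge1$,*
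$$\mathbb E\big[\|\tilde x_k\|^2+\|\tilde d_{k-1}\|^2\big]\le Ke^{-k/K}\,\mathbb E\|\tilde x_0\|^2+K.\tag{10}$$
*The bound (10) holds with the same $K$ for any law of $x_0$ independent of the chain.*

*(b) If (9) fails, every certified filter satisfies*
$$\liminf_{s\to\infty}\mathbb E\rho_k^2\ge k/K\qquad\text{for all }k\ge1.$$
*If Assumption 3 also holds, the error $\mathbb E\|\tilde x_k\|^2$ of Algorithm 1 obeys the same lower bound.*

If no constraint is ever tight, then $\pi_r=1$ and (9) is strong detectability. With saturation, (9) can hold for zeros of arbitrarily large modulus, as Section V shows.

*Remark.* The proof of (10) is pathwise until its last step, and it only needs the rows $I(m_t)$ to be tight. The admissible scenario may otherwise be arbitrary, and both the scenario and the chain may depend on $w$ and $v$. Feedback attackers that saturate in this way are therefore covered.

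Beyond the threshold, the constraints still reduce the growth of the error.

**Theorem 3.** *Suppose that (9) fails, $(A,C)$ is detectable, $\mathcal D$ is bounded and $\pi_r<1$ for all $r\ge1$. Put*
$$\alpha=\min_{r>1}\frac{\log(1/\pi_r)}{\log r}\in(0,2].$$
*As $s\to\infty$, Algorithm 1 has $\mathcal V(s)=s^{2-\alpha+o(1)}$, and every certified filter has $\mathcal V(s)\ge s^{2-\alpha-o(1)}$.*

*Suppose in addition that there are no state constraints, $u=0$, and the $\theta_t$ are i.i.d. with nonsingular covariance. Then every affine filter, certified or not, has $\sup_k\mathbb E\|\tilde x_k\|^2\ge s^2/K$.*

## V. Example

### A. System Model

Let $z$ be real with $|z|>1$, and take
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad G=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}-z&1\end{bmatrix},\quad |d_t|\le s,$$
with no state constraints. Then $V$ is spanned by $(1,z)^\top$ and $Z=z$, so the unconstrained filter diverges. A zero-dynamics attack keeps its sign if $z>1$ and alternates if $z<-1$. It survives until its sign agrees with that of a saturated attack value.

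### B. Attack Scenarios

The survival rates follow directly from this description.

| Attack | $\pi_{\lvert z\rvert}$ for $z>1$ | $\pi_{\lvert z\rvert}$ for $z<-1$ |
|---|---|---|
| Never saturated | $1$ | $1$ |
| Constant at one limit | $1$ | $0$ |
| I.i.d., with $\mathbb P(d_t=\pm s)=\lambda_\pm$ | $1-\min(\lambda_+,\lambda_-)$ | $\sqrt{(1-\lambda_+)(1-\lambda_-)}$ |
| Switching between $\pm s$ with probability $\lambda\in(0,1)$ | $1-\lambda$ | $\lambda$ |
| Periodic pattern of [1] with random phase: 40 steps at $s$, 20 at $0$, 40 at $-s$ | $0$ | $0$ |

### C. Results

Under the periodic attack of [1], Algorithm 1 is resilient for every such $z$.

Under independent fair values $\pm s$, a resilient filter exists exactly when $|z|<\sqrt2$. At $z=2$, Theorem 3 gives $\mathcal V(s)=s^{1+o(1)}$ for Algorithm 1, while every affine filter has mean-square error at least of order $s^2$.

## VI. Conclusion

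For time-invariant systems with Markovian saturation, the condition $r^2\pi_r<1$ replaces strong detectability as the exact requirement for resilient estimation. The constrained maximum-likelihood filter attains it without a model of the attack. Under the assumptions of Theorem 3, it also attains the optimal growth exponent beyond the threshold.

The general converse concerns the certified radius. We prove it for the point error of Algorithm 1 only under Assumption 3. Algorithm 1 also has a growing horizon, and its recursive version is analyzed only at a fixed time as $s\to\infty$. Whether a filter of fixed order attains (9) is left open.

## Appendix

### A. Proof of Lemma 1

Since $r^q\pi_r<1$ is automatic for $r<1$, we can choose $0<\beta_0<\beta<1$ with $r^q\pi_r<\beta_0$ for all $r$. We first show that
$$f_L(\xi):=\|Z^L\xi\|^q\,\sigma_L(\xi)\le K\beta^L\qquad(\xi\in V,\ \|\xi\|\le1).\tag{11}$$
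The compactness argument is the one behind semi-uniform ergodic theorems [14].

The map $Z$ is invertible on $V'=Z^nV$. Discarding the first $n$ steps by (6), it suffices to prove (11) on the unit sphere $\mathbb S$ of $V'$. If $V'=0$, there is nothing to prove. Let $\Phi(\xi)=Z\xi/\|Z\xi\|$. On $\mathbb S$,
$$f_{L+L'}\le f_L\cdot(f_{L'}\circ\Phi^L).$$
Each $f_L$ is bounded. It is also upper semicontinuous, because survival along a fixed path of the chain is a closed condition on $\xi$.

By the definition of $\pi_r$, there is a $T$ such that the open set $U=\{f_T<\beta_0^T\}$ contains the compact set $\mathbb S\cap\bigcup_rV_r$.

Every orbit of $\Phi$ approaches this compact set. To see this, expand $Z^t\xi$ in Jordan form. Take the largest modulus $r$ that occurs, and then the largest power $j$ of $t$ that occurs with it. This gives $Z^t\xi=t^jr^t(\zeta_t+o(1))$ with $\zeta_t\in V_r$. The norm of $\zeta_t$ is bounded away from zero, since eigenvectors for distinct eigenvalues are independent.

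Every orbit therefore eventually stays in $U$. It follows that each $\xi\in\mathbb S$ has a time $t\ge1$ with $f_t(\xi)<\beta^t$. The sets $\{f_t<\beta^t\}$ are open, so finitely many of them cover $\mathbb S$. Any orbit segment can then be split into pieces of these lengths and a remainder of bounded length. This proves (11).

Now partition $V$ according to the signs ($+$, $0$ or $-$) of the linear forms $(HZ^t\xi)_j$, $t<L$. There are $O(L)$ forms in dimension at most $n$, so there are at most $KL^n$ cells. Along any path of the chain, either all points of a cell survive or none do. Bounding the maximum over cells by their sum gives
$$\mathbb E[\gamma_L^q\mid m_0]\le\sum_{\text{cells}}\ \sup_{\xi\in\text{cell},\ \|\xi\|\le1}f_L(\xi)\le KL^n\beta^L\to0.\qquad\blacksquare$$

### B. Proof of Lemma 2

We use Hoffman's bound [15]. For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of its violations.

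Take $L>n$. On the window $[t,t+L]$, consider the homogeneous system formed by (5) and $e_{t+1}=\dots=e_{t+L}=0$. A candidate violates only the equations. Hence there is an exact solution $(h',\delta')$ within distance $K(\sum_{i=t+1}^{t+L}\|e_i\|^2)^{1/2}$ of $(h,\delta)$. One constant serves all of the finitely many paths of the chain on the window.

By (4), $\delta'_i=Fh'_i$ and $h'_{i+1}=\bar Ah'_i$. Since $Ch'_i=0$ for $t<i\le t+n$, the Cayley–Hamilton theorem gives $h'_{t+1}\in V$. By (5), this vector survives $L-1$ steps from time $t+1$. Thus
$$\|h'_{t+L}\|\le\gamma\,\|\bar A\|\,\|h'_t\|,$$
where $\gamma\le\|Z^{L-1}\|$ is $\gamma_{L-1}$ for the chain started at time $t+1$.

Put $\Gamma=\max(\gamma\|\bar A\|,1/L)$. The triangle inequality gives the stated bound on $\|h_{t+L}\|$. Lemma 1 gives $\mathbb E[\Gamma^q\mid m_t]\le4^{-q}$ for all large $L$. $\blacksquare$

### C. Proof of Lemma 3

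We use an energy comparison of Caccioppoli type. The cuts are placed at times from which all backward products contract, known in dynamics as Pliss or hyperbolic times.

*Step 1: blocks.* Fix $L\ge2$ as in Lemma 2. Write $k=t_0+NL$ with $0\le t_0<L$, and put $t_j=t_0+jL$. Block $0$ is $\{0,\dots,t_0\}$, and block $j\ge1$ is $\{t_{j-1}+1,\dots,t_j\}$. Let $a_j$ and $\mathcal G_j$ be the sums of $\|e_t\|^2$ and $\|g_t\|^2$ over block $j$.

Let $\Gamma_j$ be the factor of Lemma 2 on $[t_{j-1},t_j]$. Define $Y_0=1$ and
$$Y_j=\max(1,\,2\Gamma_jY_{j-1})=\max_{0\le i\le j}\ \prod_{i<i'\le j}2\Gamma_{i'}.$$
Successive conditioning gives $\mathbb EY_j^q\le\sum_{i\ge0}2^{-qi}\le K$. Put $Y=Y_N$.

By (4), $\|h_{t_0}\|\le K\sqrt{a_0}$. Iterating Lemma 2 gives $\|h_{t_j}\|\le KY_j\sum_{i\le j}2^{i-j}\sqrt{a_i}$. By the Cauchy–Schwarz inequality, every candidate satisfies
$$\|h_{t_j}\|^2\le KY_j^2\sum_{i\le j}2^{i-j}a_i.\tag{12}$$
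Apply (4) within the last block, and use $Y_{N-1}\le LY_N$ if $N\ge1$. This yields
$$\|h_k\|^2+\|\delta_{k-1}\|^2\le KY^2\mathcal E,\qquad \mathcal E:=\sum_{i\le N}2^{i-N}a_i.\tag{13}$$

*Step 2: comparison.* Let $(h,\delta)$ now describe the minimizer in Algorithm 1. For $j<N$, replace $h_t$ by zero for $t>t_j$ and $\delta_t$ by zero for $t\ge t_j$. The result is a candidate, because each row of (2) involves a single time and the true trajectory is feasible.

The new residuals are unchanged up to $t_j$. The residual at $t_j+1$ has norm at most $K\|h_{t_j}\|$, and all later ones vanish. Optimality and the triangle inequality give
$$\sum_{i>j}a_i\le8\sum_{i>j}\mathcal G_i+K\|h_{t_j}\|^2.\tag{14}$$
The bound $\|e\|\le2\|g\|$ gives
$$\sum_{i\ge0}a_i\le8\sum_{i\ge0}\mathcal G_i.\tag{15}$$

*Step 3: weights.* Call $j$ *good* if $Y_j=1$. Let $M_i$ be the number of good $j$ with $i\le j<N$. Put $\varphi_i=(1-\epsilon)^{M_i}$, where $0<\epsilon\le1/4$. The difference $\varphi_{j+1}-\varphi_j$ equals $\epsilon\varphi_{j+1}$ for good $j$ and is zero otherwise.

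Multiply (14) by this difference and (15) by $\varphi_0$, and add. Using (12) at the good indices,
$$\sum_i\varphi_ia_i\le8\sum_i\varphi_i\mathcal G_i+K\epsilon\sum_{i\le j<N}\varphi_{j+1}2^{i-j}a_i.$$
Since $\varphi_{j+1}\le(4/3)^{j+1-i}\varphi_i$, the last term is at most $4K\epsilon\sum_i\varphi_ia_i$. This $K$ does not depend on $\epsilon$, so we can fix $\epsilon$ with $4K\epsilon\le1/2$. As $2^{i-N}\le\varphi_i$, we obtain
$$\mathcal E\le\sum_i\varphi_ia_i\le16\sum_i\varphi_i\mathcal G_i=16W,\tag{16}$$
where $\psi_t=\varphi_i$ for $t$ in block $i$. With (13), this proves the first bound in (7).

*Step 4: decay of the weights.* If $j\ge1$ is not good, then $Y_j=2\Gamma_jY_{j-1}$. If it is good, then $Y_j\le L\cdot2\Gamma_jY_{j-1}$, because $\Gamma_j\ge1/L$. For $i<N$ it follows that
$$1\le Y_{N-1}\le L^{M_i}\,Y_i\prod_{i<j<N}2\Gamma_j.$$
Successive conditioning gives $\mathbb EL^{-qM_i}\le K2^{-q(N-i)}$, which also holds for $i=N$. For some fixed $\kappa\in(0,1]$ we have $\varphi_i\le(L^{-qM_i})^\kappa$. Jensen's inequality now gives $\mathbb E\psi_t\le Ke^{-(k-t)/K}$.

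*Step 5: the radius.* A candidate that satisfies (3) has
$$\sum_t(1+k-t)^{-2}\|e_t\|^2\le K(1+W').$$
For $t$ in block $i$, we have $2^{i-N}\le K(1+k-t)^{-2}$. Hence this candidate has $\mathcal E\le K(1+W')$. Applying (13) to it and to the minimizer proves the second bound in (7).

*Step 6: bounded attacks.* Suppose that $\mathcal D$ is bounded and $A-\Lambda C$ is Schur stable. Every candidate has $\|\delta_t\|\le Ks$ and $\|Ch_t\|\le K\|e_t\|$. Therefore
$$\|h_{t+1}-(A-\Lambda C)h_t\|\le K(s+\|e_t\|+\|e_{t+1}\|).$$
For some $\beta_1\in(0,1)$ independent of $L$, it follows that
$$\|h_k\|^2\le Ks^2+K\sum_t\beta_1^{k-t}\|e_t\|^2.$$
Choose $L$ in Step 1 so large that $\beta_1^L\le1/2$. Then $\|h_k\|^2\le Ks^2(1+\mathcal E)$. Together with (13), (16) and Step 5, this proves (8). $\blacksquare$

### D. Proof of Lemma 4

Add $\delta_t$ to the attacks and subtract $\mathcal Bh_t$ from the state slacks. This gives a second deterministic admissible scenario. With noise $g+e$, it produces the same data as the first scenario does with noise $g$, and its state is $x_k+h_k$.

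Since $\|e\|\le1$, the total variation distance between the laws of $g+e$ and $g$ is below $0.39$. Under the first scenario, the reported ball therefore contains $x_k+h_k$ with probability at least $0.56$. It contains $x_k$ with probability at least $0.95$. With probability above $1/2$ it contains both, and then $2\rho_k\ge\|h_k\|_\infty$. $\blacksquare$

### E. Proof of Theorem 1

The counting argument is a form, for independent hyperplanes, of the projection identity in [16].

Condition on the magnitudes, and let $S$ be the set of saturated entries, with signs $\varepsilon_j$. The minimizer satisfies $\|e\|\le2\|g\|$ for every $s$. For fixed $(g,\theta)$ and all large $s$, only tight constraints can therefore be active. The problem becomes
$$\min\|g+D(h,\delta)\|^2\quad\text{subject to}\quad\varepsilon_j\delta_j\le0,\quad j\in S.\tag{17}$$

For $J'\subseteq S$, let $(h^{J'},\delta^{J'})$ minimize the same cost subject to $\delta_j=0$ for $j\in J'$. Let $\mu_j^{J'}$ be the multipliers. The map $D$ is injective and the $\delta_j$ are independent coordinates. Hence each $\delta_j^{J'}$ with $j\in S\setminus J'$, and each $\mu_j^{J'}$ with $j\in J'$, is a nonzero linear form in $g$. Almost surely none of these forms vanishes.

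By the KKT conditions, (17) has active set exactly $J'$ if and only if
$$\varepsilon_j\delta_j^{J'}<0\quad(j\in S\setminus J'),\qquad \varepsilon_j\mu_j^{J'}>0\quad(j\in J').$$
Exactly one sign vector satisfies these conditions. Given $g$ and the magnitudes, the active set of (17) is thus uniform on the subsets of $S$, as is $J$. When the active set is $J'$, the state error is $\tilde x_k^{J'}$.

Almost surely, the error and active set of the filter agree with those of (17) for all large $s$. This gives convergence in total variation. The second moments converge by domination.

For the recursive version, fix $J'\subseteq S$ and run the linear recursion that is told the entries in $J'$. At each step its prior error is Gaussian with the stated positive definite covariance, and is independent of the new noise. The linear forms of that step are thus almost surely nonzero.

By induction on the steps, exactly one sign vector makes the recursive filter produce the active set $J'$ for large $s$. For that sign vector it coincides with the linear recursion. Its final error is then $\tilde x_k^{J'}$, because sequential and batch least squares agree. Only finitely many prior covariances can occur before time $k$, so the error is again bounded by a multiple of $\|g\|$ independent of $s$. Both conclusions follow as before. $\blacksquare$

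### F. Proof of Theorem 2

*(a)* There are finitely many moduli, so (9) implies $(\mathrm C_q)$ for some $q>2$. Since $\psi_t\le1$, Lemma 3 shows that every moment of $\psi_t$ decays exponentially in $k-t$. The Gaussian vectors $g_t$ have all moments. Hölder's inequality therefore gives
$$\mathbb E[Y^2\psi_t\|g_t\|^2]\le Ke^{-(k-t)/K}\quad(t\ge1),\qquad \mathbb E[Y^2\psi_0]\le Ke^{-k/K}.$$
The vector $g_0=P_0^{-1/2}\tilde x_0$ is independent of the chain. Summing these bounds in (7) proves (10).

Under Assumption 1, all moments of $W$ and $W'$ are bounded uniformly in $k$. Then (7) and Hölder's inequality give $\mathbb E\rho_k^2\le K$. Algorithm 1 is therefore resilient.

*(b)* Let $r\ge1$ satisfy $r^2\pi_r\ge1$. The chain is stationary, and each of its states has positive probability. By the definition of $\pi_r$, for each $L\ge1$ there is a unit vector $\xi_L\in V_r$ that survives $L$ steps with probability at least $\pi_r^L/K$.

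For $1\le L\le k$, define the perturbation
$$h^L_t=\begin{cases}0,&t\le k-L,\\ Z^{t-k+L}\xi_L,&t>k-L,\end{cases}\qquad \delta^L_t=Fh_t^L.\tag{18}$$
Its only nonzero residual is at time $k-L+1$ and has norm at most $K$. Also $\|h_k^L\|\ge r^L/K$.

Let $\mathcal L$ be the set of $L\le k$ for which $\xi_L$ survives $L$ steps from time $k-L$. For $L\in\mathcal L$, the perturbation (18) satisfies (5). Moreover,
$$\mathbb E\sum_{L\in\mathcal L}\|h_k^L\|^2\ge\frac1K\sum_{L=1}^k(r^2\pi_r)^L\ge\frac kK.\tag{19}$$

Condition on the chain and on $\theta$. Among the $2n$ signed coordinate vectors there is one, $\omega$, for which the numbers $\eta_L=\max(\omega^\top h_k^L,0)$ satisfy
$$\Sigma:=\sum_{L\in\mathcal L}\eta_L^2\ge\frac1{2n}\sum_{L\in\mathcal L}\|h_k^L\|^2.$$
If $\Sigma>0$, put
$$(h,\delta)=\frac1{K\sqrt\Sigma}\sum_{L\in\mathcal L}\eta_L\,(h^L,\delta^L).$$
The residuals of the summands occur at different times, so $\|e\|\le1$ for a suitable $K$. The coefficients are nonnegative, so (5) holds. Finally, $\|h_k\|_\infty\ge\omega^\top h_k=\sqrt\Sigma/K$.

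The slack of each row that is not tight is a positive multiple of $s$. The perturbation therefore preserves (2) for all large $s$. Lemma 4, Fatou's lemma and (19) give the lower bound on $\mathbb E\rho_k^2$. Since $k$ is arbitrary, no certified filter is resilient.

Now let Assumption 3 hold. By Theorem 1, $\mathbb E\|\tilde x_k\|^2\to\mathbb E\operatorname{tr}P_k(J)$. The trace is the squared Hilbert–Schmidt norm of the map $e\mapsto h_k$ on the residuals of perturbations whose attack part vanishes on $J$. The residuals of (18) are orthogonal, so Bessel's inequality gives
$$\operatorname{tr}P_k(J)\ge\frac1K\sum_{L=1}^k\|h_k^L\|^2\,\mathbf 1\{\delta^L\text{ vanishes on }J\}.$$
Given the magnitudes, $\delta^L$ vanishes on $J$ with probability $2^{-j}$, where $j$ is the number of saturated entries in its support. Survival of $\xi_L$ prescribes the signs of these same entries, so it has probability at most $2^{-j}$. Hence (19) gives $\mathbb E\operatorname{tr}P_k(J)\ge k/K$. $\blacksquare$

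### G. Proof of Theorem 3

*Upper bound.* Let $0<q'<q<\alpha$. Then $(\mathrm C_q)$ holds, and $\min(Y,s)^2\le s^{2-q'}Y^{q'}$. All moments of $W$ and $W'$ are uniformly bounded. By (8) and Hölder's inequality, $\mathcal V(s)\le Ks^{2-q'}$. The exponent $q'$ can be taken arbitrarily close to $\alpha$.

*Lower bound.* Let $r>1$ attain $\alpha$, and fix $\epsilon\in(0,1)$. Choose $\kappa>0$ such that, in every state of the chain, all rows that are not tight have slack at least $\kappa s$ with probability at least $1-\epsilon$.

For $s>1$, take $L=\lceil\log s/\log r\rceil$ and $k\ge L$, and construct (18) for this $r$. Its entries have norm at most $Ks$, and $\|h_k^L\|\ge s/K$.

Consider the event that $\xi_L$ survives $L$ steps from time $k-L$ and that the slack bound holds at each of these steps. By Assumption 2, it has probability at least $(\pi_r(1-\epsilon))^L/K$. On this event, a fixed positive multiple of (18), independent of $s$, preserves (2) and has $\|e\|\le1$. Lemma 4 gives
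$$\mathbb E\rho_k^2\ge\frac{s^2(\pi_r(1-\epsilon))^L}{K}\ge\frac{s^{\,2-\alpha+\log(1-\epsilon)/\log r}}{K}.$$
Since $\epsilon$ is arbitrary, every certified filter has $\mathcal V(s)\ge s^{2-\alpha-o(1)}$.

*Affine filters.* Stack $g$ with the centered and whitened attacks. The resulting vector has identity covariance, and the error of an affine filter is an affine function of it.

Use the perturbation (18) with the same $L$. It moves this vector by at most $K$ in norm, since
$$\sum_t\|\delta^L_t\|^2\le Kr^{2L}\le Ks^2.$$
It leaves the data unchanged and moves $x_k$ by at least $s/K$. The linear part of the error therefore has operator norm at least $s/K$, which gives $\mathbb E\|\tilde x_k\|^2\ge s^2/K$. $\blacksquare$
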